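\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\makeatletter
\@namedef{subjclassname@2020}{\textup{2020} Mathematics Subject Classification}
\makeatother

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmB}{Theorem B}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\AAA}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Rapid stabilization without spectral asymptotics]
{Rapid Stabilization of the Linear KdV--KdV System without Spectral Asymptotics}
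\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 93D15, 35Q53. Secondary: 93B55}
\keywords{KdV--KdV system, rapid stabilization, multipliers, Fredholm alternative}

\begin{abstract}
Capistrano--Filho, Cerpa and Gallego showed that, on an interval of noncritical
length, one scalar boundary feedback makes the linear Boussinesq system of
KdV--KdV type decay in $H^1_0\times H^1_0$ at any prescribed exponential rate.
We give a short proof of this theorem, including the continuity of the feedback
and the well-posedness of the closed loop in that space. Two identities, both
obtained by integration by parts, show that the closed-loop eigenfunctions stay
within a bounded $H^1$ distance of the open-loop ones, and the Fredholm
alternative concludes. The proof uses no asymptotic expansion of eigenvalues or
eigenfunctions, no spectral gap, no Ingham or observability inequality, and no
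Riccati theory.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Setting of the problem}
Bona, Chen and Saut \cite{BCS} derived a family of Boussinesq systems for long
surface waves of small amplitude travelling in both directions. One member of
the family couples two Korteweg--de Vries (KdV) equations. Its linearization at
rest, posed on a bounded interval, is
\begin{equation}\label{sys}
\begin{cases}
\eta_t+w_x+w_{xxx}=0, & \text{in } (0,L)\times(0,+\infty),\\
w_t+\eta_x+\eta_{xxx}=0, & \text{in } (0,L)\times(0,+\infty),\\
\eta(x,0)=\eta_0(x),\quad w(x,0)=w_0(x), & \text{in } (0,L),
\end{cases}
\end{equation}
where $\eta$ stands for the surface elevation and $w$ for the horizontal
velocity. We impose
\begin{equation}\label{bc}
\begin{cases}
\eta(0,t)=\eta(L,t)=0,\quad \eta_x(0,t)=f(t), & t>0,\\
w(0,t)=w(L,t)=0,\quad w_x(L,t)=0, & t>0.
\end{cases}
\end{equation}
The $L^2$ energy is conserved when the control $f$ vanishes. This leads to the
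following question.

\medskip
\noindent\textit{\textbf{Rapid Stabilization Problem:} Given a decay rate, is
there a continuous linear law $f(t)=F(\eta(t),w(t))$ under which all solutions
of \eqref{sys}--\eqref{bc} decay at that rate?}
\medskip

As for a single KdV equation, a special role is played by the critical lengths
of Rosier \cite{Rosier},
\[
\NN:=\Big\{\tfrac{2\pi}{\sqrt3}\sqrt{k^2+kl+l^2}\ :\ k,l\in\N^*\Big\}.
\]

\subsection{Previous results}
Pazoto and Rosier \cite{PR} obtained exponential decay for the KdV--KdV system
by means of dissipative boundary conditions. Its boundary controllability was
studied by Capistrano--Filho, Pazoto and Rosier \cite{CPR}. Arbitrary decay
rates were reached by backstepping, with two inputs.

\begin{thmA}[Capistrano--Filho and Gallego \cite{CG}]
Let $L\notin\NN$, and suppose that both $\eta_x(0,t)$ and $w_x(L,t)$ are
controlled. Then every exponential decay rate in $[L^2(0,L)]^2$ is achieved by
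some pair of continuous linear feedback laws.
\end{thmA}

The second input was later removed. In the next statement $H_1$ is the space
defined in \eqref{H1} below. It equals $[H^1_0(0,L)]^2$, with an equivalent norm.

\begin{thmB}[Capistrano--Filho, Cerpa and Gallego {\cite[Theorem 1.1]{CCG}}]
For $L\notin\NN$ and $\omega>0$, some linear feedback law, continuous on $H_1$,
makes the solutions of \eqref{sys}--\eqref{bc} decay in $H_1$ at the rate
$2\omega$.
\end{thmB}

The proof in \cite{CCG} follows the work of Cerpa and Cr\'epeau \cite{CC} on
KdV. It takes the eigenvalue asymptotics from \cite{CPR} and computes the
asymptotics of the boundary traces of the eigenfunctions. It then derives
regularity and observability estimates from Ingham's inequality, and applies
Urquiza's Gramian theorem \cite{Urquiza}, which rests on Riccati theory.

Another route is to conjugate the closed loop to a uniformly damped system.
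Coron and L\"u \cite{CL} did this for KdV with a Fredholm transformation, built
from a Riesz basis of shifted eigenfunctions. The idea is related to spectral
assignment with a scalar input \cite{Ho,Rebarber}. General versions are due to
Gagnon, Hayat, Xiang and Zhang \cite{GHXZ}, to Hayat and Loko \cite{HL}, and to
Gagnon, Hayat, Marx, Xiang and Zhang \cite{GHMXZ}, who invert an infinite Cauchy
matrix explicitly. These general theorems assume growth and gap estimates for
the eigenvalues, and two-sided bounds for the control coefficients. To apply
them to \eqref{sys}--\eqref{bc}, one would first have to carry out that spectral
analysis.

\subsection{Main result and outline of the work}
We prove Theorem B in the following form. Solutions are understood as in
Definition \ref{def}.

\begin{thm}\label{main}
Let $L\in(0,+\infty)\setminus\NN$ and $\omega>0$. There are a continuous linear
map $F_\omega:H_1\to\R$ and a constant $C\geq1$ with the following property. For
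every $(\eta_0,w_0)\in H_1$, the system \eqref{sys}--\eqref{bc} with
$f(t)=F_\omega(\eta(t),w(t))$ has a unique solution in $C([0,+\infty);H_1)$, and
for all $t\geq0$
\[
C^{-1}e^{-2\omega t}\|(\eta_0,w_0)\|_{H_1}
\leq\|(\eta(t),w(t))\|_{H_1}
\leq Ce^{-2\omega t}\|(\eta_0,w_0)\|_{H_1}.
\]
\end{thm}

The general plan is that of \cite{CL}. We move every eigenvalue to the left by
$2\omega$, and show that the new eigenfunctions form a Riesz basis by Bari's
argument \cite[Chapter VI]{GK}. Our contribution is the way in which the two
families of eigenfunctions are compared. We normalize each new eigenfunction so
that it has \emph{the same trace $w_x(0)$} as the old one. This trace then drops
out of the multiplier identity for their difference, and the difference is
bounded in $H^1$ uniformly in the frequency (Section \ref{sec:H4}). This one
estimate takes the place of the spectral asymptotics.

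Besides the spectral theorem and the Fredholm alternative, we quote only the
interpolation of Sobolev spaces and the uniqueness of mild solutions for a
semigroup generator. Nothing from \cite{CCG} or \cite{CPR} is assumed.

Section \ref{sec:approach} reduces the construction to four hypotheses,
(H1)--(H4). The first two are checked in Section \ref{sec:prelim} and the last
two in Section \ref{sec:hyp}. Section \ref{sec:design} defines the feedback and
proves Theorem \ref{main}, and Section \ref{sec:comments} contains some remarks.
The appendix recalls the proof of Rosier's lemma on critical lengths.

\section{The eigenfunction approach}\label{sec:approach}

\subsection{Abstract framework}
We work with complex-valued functions, and return to real ones at the end of
Section \ref{sec:design}. Let $X_0=[L^2(0,L)]^2$, with norm $\|\cdot\|$ and with
scalar product $\ip{\cdot}{\cdot}$ linear in the first variable. On the space
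\[
W:=\big\{(\eta,w)\in[H^3(0,L)\cap H^1_0(0,L)]^2:\ w'(L)=0\big\},
\]
whose definition involves five boundary conditions, we set, for $y=(\eta,w)$,
\[
\AAA y:=(-w'-w''',-\eta'-\eta'''),\qquad \gamma y:=\eta'(0),\qquad \beta y:=w'(0).
\]
Let $A$ be the restriction of $\AAA$ to $D(A):=\{y\in W:\gamma y=0\}$. For
$p,q\in H^3\cap H^1_0$ we have
$\int_0^L\big((p'+p''')\bar q+p(\bar q'+\bar q''')\big)\,dx=-[p'\bar q']_0^L$.
This gives Green's formula
\begin{equation}\label{green}
\ip{\AAA y}{z}+\ip{y}{\AAA z}
=-\gamma y\,\overline{\beta z}-\beta y\,\overline{\gamma z},
\qquad y,z\in W,
\end{equation}
which dictates the usual notion of solution.

\begin{definition}\label{def}
Let $f$ be continuous and $y_0=(\eta_0,w_0)\in X_0$. A \emph{solution} of
\eqref{sys}--\eqref{bc} is a function $y=(\eta,w)\in C([0,+\infty);X_0)$ such that
\[
\ip{y(t)-y_0}{\phi}
=-\int_0^t\big(\ip{y(s)}{A\phi}+f(s)\,\overline{\beta\phi}\big)\,ds,
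\qquad t\geq0,\quad \phi\in D(A).
\]
\end{definition}

This is the equation $\dot y=Ay+Bf$ in $D(A)'$, with $B^*=-\beta$ as in \cite{CCG}.

\subsection{Shifting the spectrum}
Fix $\omega>0$ and write $\lambda:=2\omega$. The first hypothesis is:
\begin{enumerate}
\item[(H1)] $A$ is skew-adjoint in $X_0$ and has compact resolvent.
\end{enumerate}
It provides an orthonormal basis $(\phi_n)_{n\geq1}$ of $X_0$ with
$A\phi_n=i\mu_n\phi_n$ and $\mu_n\in\R$. Put $b_n:=\beta\phi_n$ and
$\rho_n:=(1+|\mu_n|)^{1/3}$, and define\footnote{Thus $(\phi_n/\rho_n)$ is an
orthonormal basis of $H_1$, as in \cite[Definition 3.1]{CCG}. In the formula
displayed just before that definition, we read $|c^{n,+}+c^{n,-}|^2$ as
$|c^{n,+}|^2+|c^{n,-}|^2$.}
\begin{equation}\label{H1}
H_1:=\Big\{y\in X_0:\ \|y\|_{H_1}^2:=\sum_n\rho_n^2|\ip{y}{\phi_n}|^2<\infty\Big\}.
\end{equation}
The remaining hypotheses are:
\begin{enumerate}
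\item[(H2)] $H_1=[H^1_0(0,L)]^2$, the norms $\|y\|_{H_1}$ and $\|y'\|$ are
equivalent, and $\sum_n\rho_n^{-2}<\infty$.
\item[(H3)] The numbers $\mu_n$ are pairwise distinct, and $b:=\inf_n|b_n|>0$.
\item[(H4)] For each $n$ there is exactly one $\psi_n\in W$ such that
\begin{equation}\label{psi}
\AAA\psi_n=(i\mu_n-\lambda)\psi_n,\qquad \beta\psi_n=b_n.
\end{equation}
The numbers $f_n:=\gamma\psi_n$ are nonzero and bounded, and
$\sup_n\|\psi_n-\phi_n\|_{H_1}<\infty$.
\end{enumerate}
For any solution $\psi_n\in W$ of \eqref{psi}, formula \eqref{green} with
$y=\psi_n$ and $z=\phi_m$ gives
\begin{equation}\label{cauchy}
\ip{\psi_n}{\phi_m}=\frac{f_n\overline{b_m}}{\lambda-i(\mu_n-\mu_m)}.
\end{equation}

\begin{prop}\label{iso}
Assume \textup{(H1)--(H4)}, and write $z_n=\ip{z}{\phi_n}$. Then
\[
Tz:=\sum_nz_n\psi_n\qquad\text{and}\qquad Gz:=\sum_nz_nf_n
\]
define an isomorphism $T:H_1\to H_1$ and a continuous functional $G:H_1\to\C$.
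\end{prop}

\begin{proof}
By the Cauchy--Schwarz inequality,
\[
\sum_{n>N}|z_n|\leq\Big(\sum_{n>N}\rho_n^{-2}\Big)^{1/2}\|z\|_{H_1},\qquad N\geq0.
\]
In view of (H2) and (H4), $G$ is continuous, and the operator
$T-I:z\mapsto\sum_nz_n(\psi_n-\phi_n)$ is a norm limit of finite-rank operators
on $H_1$. By the Fredholm alternative, it is enough to show that $T$ is injective.

Let $Tz=0$. The sequence $a_n:=z_nf_n$ is absolutely summable. Since $b_m\neq0$,
formula \eqref{cauchy} gives $\sum_na_n/(\lambda-i(\mu_n-\mu_m))=0$ for every
$m$. Hence the continuous function $h(t):=\sum_na_ne^{i\mu_nt}$ satisfies
\[
\int_0^\infty e^{-\lambda t}|h(t)|^2\,dt
=\sum_m\overline{a_m}\sum_n\frac{a_n}{\lambda-i(\mu_n-\mu_m)}=0 ,
\]
and so vanishes on $[0,+\infty)$. As the $\mu_n$ are distinct,
\[
a_n=\lim_{\tau\to\infty}\frac1\tau\int_0^\tau h(t)e^{-i\mu_nt}\,dt=0 .
\]
Since $f_n\neq0$ for all $n$, we conclude that $z=0$.
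\end{proof}

\section{Preliminaries}\label{sec:prelim}

The facts in this section hold for every $L>0$. They are standard (compare
\cite{CPR}), and we include their proofs.

\subsection{Hypothesis (H1)}
The operator $A$ is densely defined, and it is skew-symmetric by \eqref{green}.
In particular $A\pm I$ is injective. The equation $(A\pm I)y=g$ is a linear
system of two third-order differential equations with six boundary conditions,
so uniqueness implies existence for every $g\in X_0$. Thus $A\pm I$ is onto and
$A$ is skew-adjoint. By the open mapping theorem, the graph norm of $A$ is
equivalent to the $H^3$ norm. The resolvent is therefore compact.

\subsection{Hypothesis (H2)}
By \eqref{H1}, $H_1$ is the domain of $(I+|A|)^{1/3}$, that is, the
interpolation space $[D(A),X_0]_{2/3}$. We have continuous inclusions
$[H^3_0]^2\subset D(A)\subset[H^3]^2$. By \cite[Chapter 1, Theorems 9.6 and 11.6]{LM},
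\[
[H^3,L^2]_{2/3}=H^1\qquad\text{and}\qquad [H^3_0,L^2]_{2/3}=H^1_0 .
\]
Hence $[H^1_0]^2\subset H_1\subset[H^1]^2$ continuously. The $\phi_n$ lie in
$[H^1_0]^2$ and span a dense subspace of $H_1$, so $H_1=[H^1_0]^2$ with
equivalent norms.

Evaluation at a point $x$ is therefore bounded on $H_1$, uniformly in $x$.
Bessel's inequality for the orthonormal basis $(\phi_n/\rho_n)$ gives
$\sum_n\rho_n^{-2}|\phi_n(x)|^2\leq C$. Integrating over $(0,L)$, we get
$\sum_n\rho_n^{-2}\leq CL$.

\subsection{A multiplier identity}
The multiplier below is the analogue for the system of the one used for KdV in
\cite{Rosier}; see also \cite{PR,CPR}. Set $M(\eta,w):=(L-x)(w,\eta)$. This is a
self-adjoint operator on $X_0$ of norm at most $L$.

\begin{lemma}
For all $y\in W$ and $\mu\in\R$,
\begin{equation}\label{mult}
3\|y'\|^2=\|y\|^2+L|\gamma y|^2+L|\beta y|^2+2\re\ip{(\AAA-i\mu)y}{My}.
\end{equation}
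\end{lemma}

\begin{proof}
For $p\in H^3\cap H^1_0$, integration by parts gives
\[
-2\re\int_0^L(L-x)(p'+p''')\bar p\,dx
=3\int_0^L|p'|^2dx-\int_0^L|p|^2dx-L|p'(0)|^2 .
\]
Adding these identities for the two components of $y$ proves the case $\mu=0$.
The term containing $\mu$ contributes nothing, because $\ip{y}{My}$ is real.
\end{proof}

\section{Proof of hypotheses (H3) and (H4)}\label{sec:hyp}

From now on $L\notin\NN$. This assumption enters only through the next lemma,
which is proved in Appendix \ref{app}.

\begin{lemma}[Rosier {\cite[Lemma 3.5]{Rosier}}]\label{rosier}
Let $L\notin\NN$ and $\nu\in\R$. If $p\in H^3(0,L)$ solves $p'''+p'+i\nu p=0$
and $p(0)=p(L)=p'(0)=0$, then $p=0$.
\end{lemma}

\subsection{Proof of (H3)}
Suppose that $\phi=(\theta,u)\in D(A)$ satisfies $A\phi=i\mu\phi$ with $\mu\in\R$,
and that $\beta\phi=0$. Lemma \ref{rosier} applies to $p=\theta\pm u$ with
$\nu=\pm\mu$, so $\phi=0$. Thus the scalar functional $\beta$ is injective on
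each eigenspace. It follows that the eigenvalues are simple and that no $b_n$
vanishes.

Identity \eqref{mult} with $y=\phi_n$ and $\mu=\mu_n$ reads
$L|b_n|^2=3\|\phi_n'\|^2-1$. By (H2), $\|\phi_n'\|\geq c\rho_n\to\infty$ for some
$c>0$. Hence $\inf_n|b_n|>0$.

\subsection{Proof of (H4)}\label{sec:H4}
The solutions of the differential system $\AAA\psi=(i\mu_n-\lambda)\psi$ form a
space of dimension six. Those which lie in $W$ therefore form a nonzero
subspace. For them, \eqref{green} with $y=z=\psi$ gives
\begin{equation}\label{energy}
\lambda\|\psi\|^2=\re\big(\gamma\psi\,\overline{\beta\psi}\big).
\end{equation}
So $\beta$ and $\gamma$ are both injective on this subspace. Consequently
\eqref{psi} has exactly one solution $\psi_n\in W$, and $f_n\neq0$ because
$b_n\neq0$.

Let $r_n:=\psi_n-\phi_n$. By \eqref{cauchy} with $m=n$ we have
$\lambda\ip{\psi_n}{\phi_n}=f_n\overline{b_n}$. Then \eqref{energy} says that
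$\|\psi_n\|^2=\re\ip{\psi_n}{\phi_n}$, which is the same as
\[
\|\psi_n\|^2+\|r_n\|^2=1 .
\]
In particular $\|\psi_n\|\leq1$ and $\|r_n\|\leq1$, and
$|f_n|=\lambda|\ip{\psi_n}{\phi_n}|/|b_n|\leq\lambda/b$. Finally, $r_n\in W$ satisfies
\[
(\AAA-i\mu_n)r_n=-\lambda\psi_n,\qquad \gamma r_n=f_n,\qquad \beta r_n=0 .
\]
Identity \eqref{mult} with $y=r_n$ and $\mu=\mu_n$ now yields
\begin{equation}\label{key}
3\|r_n'\|^2\leq1+\frac{L\lambda^2}{b^2}+2L\lambda .
\end{equation}
The right-hand side does not depend on $n$. By (H2), this proves (H4).

\section{Rapid stabilization: Control design}\label{sec:design}

With $T$ and $G$ given by Proposition \ref{iso}, we choose the feedback
\[
F=F_\omega:=GT^{-1}.
\]
It is continuous on $H_1$ and satisfies $F\psi_n=f_n=\gamma\psi_n$. Thus each
$e^{(i\mu_n-\lambda)t}\psi_n$ is a classical solution of the closed-loop system.

\subsection{Proof of Theorem \ref{main}}
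The group $e^{tA}$ multiplies $\phi_n$ by $e^{i\mu_nt}$, so it is a strongly
continuous group of isometries of $H_1$. Therefore
\[
S(t):=e^{-\lambda t}\,Te^{tA}T^{-1}
\]
is a strongly continuous group on $H_1$. Since $\lambda=2\omega$, its orbits obey
both inequalities of the theorem, with $C=\|T\|\,\|T^{-1}\|$. It remains to show
that these orbits are exactly the closed-loop solutions, and that $F$ is real.

\smallskip
\noindent\textit{Existence and uniqueness.}
Define an operator $A_F$ in $H_1$ as follows: for $y,g\in H_1$, we write
$y\in D(A_F)$ and $A_Fy=g$ when
\begin{equation}\label{AF}
\ip{g}{\phi}=-\ip{y}{A\phi}-Fy\,\overline{\beta\phi}
\qquad\text{for all }\phi\in D(A).
\end{equation}
This operator is closed, and $A_F\psi_n=(i\mu_n-\lambda)\psi_n$ by \eqref{green}.
Let $E$ be the generator of $S$. It is diagonal in the basis $(\psi_n)$, with the
same eigenvalues $i\mu_n-\lambda$, and the span of the $\psi_n$ is a core for it.
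Hence $E\subset A_F$.

As $F\neq0$, there is an index $k$ with $F\phi_k\neq0$. The operator $E-i\mu_k$
is onto, because $|i\mu_n-\lambda-i\mu_k|\geq\lambda$ for all $n$. We claim that
its extension $A_F-i\mu_k$ is injective. If $A_Fy=i\mu_ky$, then \eqref{AF} with
$\phi=\phi_m$ gives
\[
i(\mu_m-\mu_k)\ip{y}{\phi_m}=\overline{b_m}\,Fy,\qquad m\geq1 .
\]
The case $m=k$ shows that $Fy=0$. The other cases then show that $y$ is a
multiple of $\phi_k$. Since $F\phi_k\neq0$, we get $y=0$. A surjective operator
has no proper injective extension, so $A_F=E$.

Let $y_0\in H_1$ and $y\in C([0,+\infty);H_1)$. Definition \ref{def} with $f=Fy$
says precisely that
\[
\int_0^ty(s)\,ds\in D(A_F)\quad\text{and}\quad
y(t)=y_0+A_F\int_0^ty(s)\,ds,\qquad t\geq0 .
\]
For the generator of a strongly continuous semigroup, the orbit of $y_0$ is the
one and only continuous function with this property
\cite[Proposition II.6.4]{EN}. So the unique solution is $y(t)=S(t)y_0$.

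\smallskip
\noindent\textit{The feedback is real.}
Complex conjugation preserves $W$ and commutes with $\AAA$, $\beta$ and $\gamma$.
The eigenvalues of $A$ being simple, for each $n$ there are $m$ and $c\in\C$ with
$\mu_m=-\mu_n$ and $\overline{\phi_n}=c\phi_m$. Uniqueness in \eqref{psi} gives
$\overline{\psi_n}=c\psi_m$. Hence
\[
F\overline{\psi_n}=\gamma\overline{\psi_n}=\overline{\gamma\psi_n}=\overline{F\psi_n}.
\]
By density, $F\bar y=\overline{Fy}$ for all $y\in H_1$. Thus $F$ takes real
values on real states, and by uniqueness real data give real solutions. \qed

\section{Further comments}\label{sec:comments}

We close with five remarks, none of which is needed for the proof.

\begin{itemize}
\item \textit{The boundary condition.} One has
$D(A_F)=\{y\in W:\AAA y\in H_1,\ \gamma y=Fy\}$, and $A_F=\AAA$ there. One
inclusion follows from \eqref{green}. For the other, let $A_Fy=g$ and choose
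$\ell\in W$ with $\gamma\ell=Fy$. Subtracting \eqref{green} for $\ell$ from
\eqref{AF} gives $y-\ell\in D(A^*)=D(A)$ and $A(y-\ell)=g-\AAA\ell$. So for data
in $D(A_F)$ the conditions \eqref{bc} hold in the classical sense.

\item \textit{Relation with the Gramian.} The Gramian $\Lambda_\omega$ of
\cite{CCG} has the entries
\[
\ip{\Lambda_\omega\phi_n}{\phi_m}
=\int_0^\infty e^{-\lambda t}\,b_ne^{i\mu_nt}\,\overline{b_me^{i\mu_mt}}\,dt .
\]
By \eqref{cauchy}, $\Lambda_\omega\phi_n=(b_n/f_n)\psi_n$, and so
$F\Lambda_\omega\phi_n=b_n=-B^*\phi_n$. On the span of the $\psi_n$, our feedback
is therefore Urquiza's law $-B^*\Lambda_\omega^{-1}$. The injectivity argument in
Proposition \ref{iso} is the familiar positivity of the Gramian
\cite{Komornik,Urquiza}. Munteanu and Krstic \cite{MK} also obtain a feedback by
summing the coordinates in a basis of closed-loop eigenfunctions. They treat the
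linearized Kuramoto--Sivashinsky equation, and their compactness estimate uses
its explicit spectrum.

\item \textit{Control at the other end.} The substitution
$(\eta,w)(x,t)\mapsto(-w,\eta)(L-x,t)$ preserves the equations and the space
$H_1$. It exchanges, up to sign, the traces $\eta_x(0,t)$ and $w_x(L,t)$. Hence,
for $L\notin\NN$, Theorem \ref{main} also holds when $\eta_x(0,t)=0$ and the
control is $w_x(L,t)$.

\item \textit{The constant.} Since $T$ is inverted by the Fredholm alternative,
we get no bound for $C$ in terms of $\omega$. Bounds of that kind are proved in
\cite{GHMXZ} under spectral assumptions.

\item \textit{The nonlinear system.} Like Theorem B, our result concerns only the
linear system. We make no claim about the nonlinear one.
\end{itemize}

\appendix

\section{Proof of Lemma \ref{rosier}}\label{app}

The argument is Rosier's \cite{Rosier}. Suppose that $p\neq0$. Multiplying the
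equation by $\bar p$, integrating and taking real parts, we find
$|p'(L)|=|p'(0)|=0$. Also $p''(0)\neq0$, by uniqueness for the Cauchy problem.
Now multiply the equation by $e^{-i\xi x}$, with $\xi\in\C$, and integrate by parts:
\[
i(\xi^3-\xi-\nu)\int_0^Lp(x)e^{-i\xi x}\,dx=p''(L)e^{-iL\xi}-p''(0).
\]
The integral is an entire function of $\xi$. The zeros of the right-hand side
are simple, and any two of them differ by an integer multiple of $2\pi/L$. So the
roots of $\xi^3-\xi-\nu$ are
\[
\xi_0,\qquad \xi_0+\frac{2\pi k}{L},\qquad \xi_0+\frac{2\pi(k+l)}{L}
\]
for some $\xi_0\in\C$ and $k,l\in\N^*$. These roots have sum $0$, and their
pairwise products have sum $-1$. The squares of their three differences
therefore add up to $6$:
\[
\Big(\frac{2\pi}{L}\Big)^2\big(k^2+l^2+(k+l)^2\big)=6 .
\]
This means that $L\in\NN$, a contradiction. \qed

\end{document}
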